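\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\par\noindent{\bf Proof}\ }{\hfill$\Box$\par\medskip}
\newcommand{\loss}{\operatorname{Loss}}
\newcommand{\lat}{\operatorname{Lat}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lb}{\mathrm{LB}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}

\title{A 5/4 Guarantee for Ranked Hierarchical Clustering\\ by the Discrepancy method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{meila} describes a hierarchical clustering as a sequence of levels that differ by one merge, and sums over the levels the similarity that is cut. With these levels the loss is not Dasgupta's cost: it is the weighted linear ordering problem of a graphic matroid, for which the known approximation ratio is 2. This paper obtains the ratio $5/4$ for all nonnegative similarities, together with a lower bound, computed from the data, that certifies it. It follows that the ratio for Minimum Latency Vertex Cover improves from $4/3$ to $5/4$. Under the Small-Set Expansion Hypothesis, neither problem has a polynomial-time approximation scheme.
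\end{abstract}

\section{Introduction}
An agglomerative algorithm returns a tree together with the order of its merges. This {\em ranked tree} contains one clustering into $K$ clusters for every $K$. A natural way to score it is to add up, over all $K$, the similarity cut by that clustering.

This is the loss written down by \citet[Section 2]{meila}, where level $t$ has $n-t$ clusters. It is identified there with the cost of \citet{dasgupta}. The identification requires the levels of \citet{roy}, which consist of the maximal clusters with at most $t$ points. With one merge per level, a different function results, which we call the {\em ranked loss}. For example, on four points with unit similarities every binary tree has Dasgupta cost 20. The ranked loss is 14 if the points join one at a time, and 15 if two pairs are formed first.

The Sublevel Set method of \citet{meila} starts from a tree of low loss. We ask how well the loss can be minimized if its levels are taken as defined, and whether the result can be certified. For Dasgupta's cost, no constant factor is possible under the Small-Set Expansion Hypothesis (SSEH) \citep{cc,roy}. The ranked loss behaves differently.

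\begin{theorem}[Informal Main Theorem]
For any similarities, one can find in expected polynomial time a ranked tree, and a certificate that its loss is at most $5/4$ times the optimum. Under SSEH, the factor cannot be brought arbitrarily close to 1.
\end{theorem}

The closest earlier work lies outside clustering. The ranked loss is equivalent to the {\em Minimum Linear Ordering Problem (MLOP)} for the rank function of a graph with edge set $E$ (Proposition~\ref{prop:mlop}). For monotone submodular MLOP, \citet{itt} obtained the ratio $2-2/(1+|E|)$; see also \citet{flv}. \citet{farhadi} proved the graphic case NP-hard and refined the ratio to $2-(1+\rk E)/(1+|E|)$. Both ratios tend to 2 as the average degree grows, and we know of no earlier constant below 2 for graphic matroids. \citet{farhadi} also study {\em Minimum Latency Vertex Cover (MLVC)}. Using the scheduling framework of \citet{amms}, they approximate it within $4/3$, which matches the integrality gap of its linear program. We obtain $5/4$ for both problems, in Theorems~\ref{thm:main} and~\ref{thm:mlvc}. The hardness result is Theorem~\ref{thm:hard}.

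Several tools are borrowed. The decomposition in Section~\ref{sec:prelim} is that of \citet{sidney}, as generalized by \citet{flv}. The rounding scheme is that of \citet{rt}. The idea of beating a random solution with a semidefinite program appears for Min Sum Vertex Cover on regular graphs \citep{flt,stankovic}, and for the complement of Dasgupta's cost \citep{ccn,aav}. The main new step is Proposition~\ref{prop:lower}. It bounds the loss of every ranked tree from below by a single parameter of the data, their {\em discrepancy}. The same parameter measures how much an algorithm can gain over a random tree.

\section{Preliminaries and a decomposition of ranked trees}
\label{sec:prelim}
\paragraph{The ranked loss}
Let $S$ be a symmetric nonnegative rational matrix with zero diagonal, indexed by $[n]$. For $U\subseteq[n]$, let $S(U)$ be the total similarity of the unordered pairs in $U$, and put $W=S([n])$. For a partition $P$, put $S(P)=\sum_{C\in P}S(C)$.

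A ranked tree, or simply a {\em tree}, is a sequence of partitions $T=(P_0,\dots,P_{n-1})$ in which $P_0$ consists of singletons and $P_t$ arises from $P_{t-1}$ by merging two clusters. Let $x^t_{ij}$ be 1 if $P_t$ separates $i$ from $j$, and 0 otherwise. Let $\tau_{ij}$ be the first level at which $i$ and $j$ are together. We define
\begin{equation}\label{eq:loss}
\loss(S,T)=\sum_{i<j}S_{ij}\Big(1+\sum_{t=1}^{n-1}x^t_{ij}\Big)=\sum_{i<j}S_{ij}\tau_{ij}=\sum_{t=0}^{n-1}\big(W-S(P_t)\big).
\end{equation}
This is equation (1) of \citet{meila}, with each pair counted once. Its minimum over $T$ is denoted by $\opt(S)$.

An {\em order} is a bijection $\sigma$ from the points to the positions $1,\dots,n$. Its {\em chain} is the tree whose level $t$ consists of the first $t+1$ points as one cluster, and singletons otherwise. In this tree $\tau_{ij}=\max(\sigma_i,\sigma_j)-1$.

For a multigraph on $[n]$, let $\rk F$ be the size of a spanning forest of the edge set $F$. Graphic matroid MLOP asks for an ordering $e_1,e_2,\dots$ of the edges that minimizes $\sum_k\rk\{e_1,\dots,e_k\}$. Loops can be placed first at no cost, so we ignore them.

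\begin{prop}\label{prop:mlop}
Let $S_{ij}$ be the number of edges between $i$ and $j$. Trees and edge orderings can be converted into each other in polynomial time without increasing the objective.
\end{prop}
\begin{pf}
Given an ordering, scan it and merge the clusters at the ends of each edge if they differ. Finish with arbitrary merges. Then $\tau_{e_k}\le\rk\{e_1,\dots,e_k\}$. Given a tree, sort the edges by $\tau$. The edges $e_1,\dots,e_k$ then lie inside the clusters of level $\tau_{e_k}$, so their rank is at most $\tau_{e_k}$.
\end{pf}

\paragraph{Reduction to uniformly dense data}
The {\em density} of a set $U$ with $|U|\ge2$ is $S(U)/(|U|-1)$. We call $S$ {\em uniformly dense} if $[n]$ has maximum density. Let $S|_U$ be the restriction of $S$ to $U$. Let $S/U$ be obtained by contracting $U$ to one point and adding up its similarities to each other point.

Performing the merges of a tree $T_1$ for $S|_U$, and then those of a tree $T_2$ for $S/U$, gives a tree for $S$ with loss
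\begin{equation}\label{eq:concat}
\loss(S|_U,T_1)+(|U|-1)(W-S(U))+\loss(S/U,T_2).
\end{equation}
The next proposition is Theorem 1 of \citet{flv} in our setting, where it has a short proof.

\begin{prop}\label{prop:sidney}
If $U$ has maximum density, then some optimal tree is of this form.
\end{prop}
\begin{pf}
Let $\lambda$ be the density of $U$, and $r=|U|-1$. Every partition $P$ reached by $k$ merges from the singletons has $S(P)\le\lambda k$.

Take any tree $T$. Call a merge {\em inner} if both clusters meet $U$, and {\em outer} otherwise. Let $a_t$ and $b_t$ count the inner and outer merges among the first $t$. Let $Q_t$ be $P_t$ with all clusters that meet $U$ united. An inner merge changes only $P_t|_U$, and an outer merge changes only $Q_t$. These two sequences therefore define trees $T_1$ and $T_2$.

Let $\alpha_t$ and $\beta_t$ be the increments of $S(P_t|_U)$ and $S(Q_t)$ at step $t$. Since $Q_t$ is coarser than $P_t$, we have $\loss(S,T)\ge\sum_t t(\alpha_t+\beta_t)$. The value of \eqref{eq:concat} is $\sum_t a_t\alpha_t+\sum_t(r+b_t)\beta_t$. So $\loss(S,T)$ exceeds \eqref{eq:concat} by at least
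\begin{align*}
\sum_tb_t\alpha_t-\sum_t(r-a_t)\beta_t
&=\sum_{s\text{ outer}}\sum_{t>s}\alpha_t-\sum_{s\text{ inner}}\sum_{t<s}\beta_t\\
&\ge\lambda\sum_{s\text{ outer}}(r-a_s)-\lambda\sum_{s\text{ inner}}b_s .
\end{align*}
Here we used $S(U)=\lambda r$, $S(P_s|_U)\le\lambda a_s$ and $S(Q_s)\le\lambda(r+b_s)$. Each of the last two sums counts the pairs formed by an outer merge and a later inner merge, so they cancel.
\end{pf}

A set of maximum density can be found in polynomial time by submodular minimization \citep[Section 2.1]{flv}. Its restriction $S|_U$ is uniformly dense. Repeating the construction on $S/U$ gives uniformly dense {\em blocks} $S_1,\dots,S_k$ and a number $c_0\ge0$ such that
\begin{equation}\label{eq:blocks}
\opt(S)=c_0+\sum_l\opt(S_l).
\end{equation}
Any trees $T_l$ for the blocks concatenate to a tree of loss $c_0+\sum_l\loss(S_l,T_l)$.

\section{Discrepancy method}
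\label{sec:disc}
Until Theorem~\ref{thm:main}, we assume that $S$ is uniformly dense and $W=1$. Write $m=n-1$. Every nonempty set $C$ then has a nonnegative {\em deficit} $d(C)=(|C|-1)/m-S(C)$. For a tree $T$, put
\[
h_t=\sum_{C\in P_t}d(C)=\frac tm-S(P_t).
\]
We have $h_0=h_{n-1}=0$, and \eqref{eq:loss} becomes
\begin{equation}\label{eq:area}
\loss(S,T)=\frac n2+\sum_th_t\;\ge\;\frac n2 .
\end{equation}
The chain of a uniformly random order has expected loss $(2n-1)/3$, which already gives the ratio $4/3$. The bound $n/2$ cannot give more. Indeed, for constant similarities $S(P_t)\le\binom{t+1}2/\binom n2$, so chains are optimal and $\opt=(2n-1)/3$.

We improve both the algorithm and the lower bound through the discrepancy
\[
A(U)=S(U)-\frac{|U|^2}{n^2},\qquad A^*=\max_{U\subseteq[n]}A(U)\ge0 .
\]
This is a weighted form of the positive discrepancy of a graph \citep{egps}.

\paragraph{Large discrepancy gives a good tree}
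\begin{prop}\label{prop:upper}
Let $U\subseteq[n]$, $u=|U|$ and $v=n-u$. Order $U$ and its complement uniformly at random. Put $U$ last with probability $\theta=(v+1)/(3n)$, and first otherwise. The chain $T$ of this order satisfies
\[
\E\loss(S,T)\le\frac n3\,\big(2-A(U)\big).
\]
\end{prop}
\begin{pf}
The conditional expectations of $\max(\sigma_i,\sigma_j)$ are as follows.
\[
\begin{array}{l|cc}
& U\text{ first}& U\text{ last}\\ \hline
\text{both points in }U& 2(u+1)/3& v+2(u+1)/3\\
\text{one point in }U& u+(v+1)/2& v+(u+1)/2\\
\text{no point in }U& u+2(v+1)/3& 2(v+1)/3
\end{array}
\]
With weights $1-\theta$ and $\theta$, the second and third rows both average to $\frac{2(n+1)}3+\frac{u(u-1)}{3n}$. The first row averages to $m/3$ less. Since $u(u-1)/n\le m\,u^2/n^2$,
\[
\E\loss(S,T)=\frac{2n-1}3+\frac{u(u-1)}{3n}-\frac m3S(U)\le\frac{2n-1}3-\frac m3A(U).
\]
The claim follows from $A(U)\le1$.
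\end{pf}

\paragraph{Small discrepancy makes every tree costly}
If $A^*$ is well below $1/4$, a cluster of size $n/2$ has a large deficit. A tree could try to avoid paying for this by building many small clusters and joining them within a few steps. We show that the deficit must still be large on many levels. The proof interpolates at random between two levels of small deficit.

\begin{prop}\label{prop:lower}
Let $n\ge4$ and $\delta=\max\{0,\ \frac14-A^*-\frac2{\sqrt n}\}$. Then
\[
\opt(S)\ge\frac n2+2m\delta^2 .
\]
\end{prop}
\begin{pf}
Fix a tree. Call a cluster {\em big} if it has more than $\sqrt n$ points, so that each level has fewer than $\sqrt n$ big clusters. Let $B_t$ be the union of the big clusters of level $t$. These sets increase from $B_0=\emptyset$ to $B_{n-1}=[n]$. Let $t_0$ be the last level with $|B_{t_0}|\le n/2$. We claim that, whenever $s\le t_0<t$,
\begin{equation}\label{eq:claim}
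A^*\ge\frac14-\frac2{\sqrt n}-\frac{t-s-1}{4m}-\max(h_s,h_t).
\end{equation}

The set $B_t\setminus B_s$ is a union of clusters $C_1,\dots,C_k$ of level $s$, none of them big. The $t-s$ merges between the two levels leave fewer than $\sqrt n$ clusters in $B_t$, so $k\le t-s+\sqrt n$. Choose $p\in[0,1)$ with $(1-p)|B_s|+p|B_t|=n/2$. Form $U$ by adding each $C_i$ to $B_s$ independently with probability $p$. Then $\E|U|=n/2$ and $\var|U|\le\frac14\sum_i|C_i|^2\le n^{3/2}/4$. Hence
\begin{equation}\label{eq:size}
\E\frac{|U|^2}{n^2}\le\frac14+\frac1{4\sqrt n}.
\end{equation}

A pair inside $B_s$ always lies in $U$. A pair inside one $C_i$ does so with probability $p$, and any other pair in $B_t$ with probability at least $p^2$. Therefore
\begin{equation}\label{eq:interp}
\E S(U)\ge(1-p^2)S(B_s)+p(1-p)\sum_iS(C_i)+p^2S(B_t).
\end{equation}
Let $h'$ be the total deficit of the big clusters of level $s$, and $h''$ that of $C_1,\dots,C_k$. Deficits are nonnegative, so $h'+h''\le h_s$, and
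\begin{gather*}
S(B_s)\ge\frac{|B_s|-\sqrt n}m-h',\qquad S(B_t)\ge\frac{|B_t|-\sqrt n}m-h_t,\\
\sum_iS(C_i)=\frac{|B_t|-|B_s|-k}m-h''.
\end{gather*}
Substitute these in \eqref{eq:interp}. The set sizes add up to $(1-p)|B_s|+p|B_t|=n/2$. Using $p(1-p)\le\min(\frac14,1-p^2)$, we get
\begin{align*}
\E S(U)&\ge\frac{n/2-\sqrt n-k/4}m-(1-p^2)h_s-p^2h_t\\
&\ge\frac12-\frac{t-s-1}{4m}-\frac{5\sqrt n}{4m}-\max(h_s,h_t).
\end{align*}
For $n\ge4$ we have $\frac{5\sqrt n}{4m}+\frac1{4\sqrt n}\le\frac2{\sqrt n}$. Subtracting \eqref{eq:size} proves \eqref{eq:claim}.

Now let $0\le y<\delta$. Let $s$ be the last level up to $t_0$ with $h_s\le y$, and $t$ the first level after $t_0$ with $h_t\le y$. They exist because $h_0=h_{n-1}=0$. The $t-s-1$ levels between them have deficit above $y$, and \eqref{eq:claim} gives $t-s-1\ge4m(\delta-y)$. Thus
\[
\sum_lh_l=\int_0^\infty\#\{l:h_l>y\}\,dy\ge\int_0^\delta4m(\delta-y)\,dy=2m\delta^2,
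\]
and \eqref{eq:area} completes the proof.
\end{pf}

\paragraph{Approximating the discrepancy}
We need an explicit additive error bound for the Gaussian threshold rounding of \citet{rt}. Let $\Phi$ be the standard normal distribution function.

\begin{prop}\label{prop:gauss}
Let $z,z'$ be $\{0,1\}$-valued random variables with means $p,q\in(0,1)$ and correlation $\rho$. Let $g,g'$ be jointly normal standard variables with correlation $\rho$. Let $\xi,\xi'$ be the indicators of $g\le\Phi^{-1}(p)$ and $g'\le\Phi^{-1}(q)$. Then
\[
|\cov(\xi,\xi')|\le|\cov(z,z')|,\qquad \cov(\xi,\xi')\ge\cov(z,z')-0.0839 .
\]
\end{prop}
\begin{pf}
A function of $g$ and a function of $g'$ have correlation at most $|\rho|$ in absolute value \citep{gebelein}. This gives the first inequality, and also the second when $\rho\le0$. So let $\rho>0$ and $p\le q$. Put $a=\Phi^{-1}(p)$, $b=\Phi^{-1}(q)$ and $\nu=\sqrt{p(1-p)q(1-q)}$.

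The square $[-|x|,|x|]^2$ contains the disc of radius $|x|$. Comparing their Gaussian measures gives $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$, that is,
\begin{equation}\label{eq:disc}
\Phi(x)(1-\Phi(x))\le\tfrac14e^{-x^2/2}.
\end{equation}
Hence $\nu\le\zeta/4$, where $\zeta=e^{-(a^2+b^2)/4}$. Also by \eqref{eq:disc}, the derivative of $\ln(\Phi/(1-\Phi))$ is at least $4/\sqrt{2\pi}$. Since $\rho\nu=\cov(z,z')\le p(1-q)$, we obtain
\[
\frac{4(b-a)}{\sqrt{2\pi}}\le\ln\frac{q(1-p)}{p(1-q)}\le2\ln\frac1\rho\le\frac{2(1-\rho)}{\sqrt\rho}.
\]
The last step is the inequality between the geometric and logarithmic means. Thus $(b-a)^2\le\frac\pi2(1-\rho)^2/\rho$.

Let $\varphi_r$ be the standard bivariate normal density with correlation $r$, evaluated at $(a,b)$. For $0\le r<\rho$,
\begin{align*}
-\ln\big(2\pi\sqrt{1-r^2}\,\varphi_r\big)&=\frac{(a+b)^2}{4(1+r)}+\frac{(b-a)^2}{4(1-r)}\\
&\le\frac{a^2+b^2}2+\frac{r(b-a)^2}{4(1-r)}\le\frac{a^2+b^2}2+\frac\pi8(1-\rho).
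\end{align*}
Consequently, maximizing a quadratic in $\zeta$,
\[
\nu-\varphi_r\le\frac\zeta4-\frac{e^{-\pi(1-\rho)/8}}{2\pi\sqrt{1-r^2}}\,\zeta^2\le\frac\pi{32}\,e^{\pi(1-\rho)/8}\sqrt{1-r^2}.
\]
By the identity of \citet{plackett}, $\cov(\xi,\xi')=\int_0^\rho\varphi_r\,dr$. Therefore
\[
\cov(z,z')-\cov(\xi,\xi')=\int_0^\rho(\nu-\varphi_r)\,dr\le\frac\pi{32}\,e^{\pi(1-\rho)/8}\min\Big(\rho,\frac\pi4\Big).
\]
The right side increases up to $\rho=\pi/4$ and then decreases. Its maximum is $\frac{\pi^2}{128}e^{\pi(4-\pi)/32}=0.08388\ldots$
\end{pf}

\begin{prop}\label{prop:sdp}
In polynomial time one can compute a number $\hat A\ge A^*$, and sample a set $U$ with $\E A(U)\ge\hat A-0.086$.
\end{prop}
\begin{pf}
View $A$ as the polynomial $\sum_{i<j}S_{ij}z_iz_j-(\frac1n\sum_iz_i)^2$ on $\{0,1\}^n$. Let $R=125^2$. We optimize over linear functionals $L$ on the functions $\{0,1\}^n\to\mathbb R$ of degree at most $2R+4$:
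\begin{align*}
\text{(SDP)}\qquad\hat A=\max_L\quad&L(A)\\
\text{s.t.}\quad&L(1)=1,\qquad L(f^2)\ge0\ \text{ whenever }\deg f\le R+2 .
\end{align*}
This semidefinite program has polynomial size. Evaluation at a point is feasible, so $\hat A\ge A^*$.

Let $L$ be optimal. An indicator equals its own square, so $L$ defines consistent probability distributions on all sets of at most $R+2$ coordinates. Let $I$ be the indicator of an assignment to at most $R$ coordinates, with $L(I)>0$. Put $L_I(f)=L(If)/L(I)$, $p_i=L_I(z_i)$ and $\Gamma_{ik}=L_I(z_iz_k)-p_ip_k$. Under $L_I$, each pair $(z_i,z_k)$ has a true distribution. The matrix $\Gamma$ is positive semidefinite, because $L(If^2)=L((If)^2)\ge0$ for affine $f$.

We choose $I$ by the conditioning argument of \citet{brs} and \citet{rt}. Draw $j$ uniformly from $\{0,\dots,R-1\}$, draw $j$ independent uniform coordinates, and sample their values from $L$. Then $\E L_I(A)=\hat A$. Conditioning on one more coordinate $z_k$ lowers the variance of $z_i$, on average, by $\Gamma_{ik}^2/\Gamma_{kk}\ge4\Gamma_{ik}^2$. (If $\Gamma_{kk}=0$, both the decrease and $\Gamma_{ik}$ vanish.) The mean of the $n$ variances starts at $1/4$ or less and stays nonnegative. Summing the decreases over $j$ gives $\E\,n^{-2}\sum_{i,k}\Gamma_{ik}^2\le1/(16R)$. By Cauchy--Schwarz,
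\[
\E\gamma\le\frac1{4\sqrt R}=0.002,\qquad\text{where }\gamma=\frac1{n^2}\sum_{i,k}|\Gamma_{ik}|.
\]

Put the points with $p_i=1$ in $U$, and leave out those with $p_i=0$. For the others, draw jointly normal standard variables $g_i$ with correlations $\Gamma_{ik}/\sqrt{\Gamma_{ii}\Gamma_{kk}}$, and put $i$ in $U$ if $g_i\le\Phi^{-1}(p_i)$. By Proposition~\ref{prop:gauss},
\begin{align*}
\E[S(U)\mid I]&\ge\sum_{i<j}S_{ij}L_I(z_iz_j)-0.0839,\\
\E\big[|U|^2/n^2\mid I\big]&\le\Big(\frac1n\sum_ip_i\Big)^2+\gamma\le L_I\Big(\Big(\frac1n\sum_iz_i\Big)^2\Big)+\gamma .
\end{align*}
Hence $\E A(U)\ge\hat A-0.0859$. The remaining $10^{-4}$ covers solving (SDP) and sampling to finite precision, with $\hat A$ rounded up. This takes polynomial time, since the feasible set is bounded and the uniform distribution on $\{0,1\}^n$ is strictly feasible.
\end{pf}

\paragraph{The guarantee}
We now drop the assumptions on $S$.

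\begin{theorem}[Guarantee for ranked hierarchical clustering]\label{thm:main}
Let $S$ be any nonnegative similarity matrix.
\begin{enumerate}
\item[(a)] A tree of loss at most $\frac43\opt(S)$ can be found in deterministic polynomial time, without semidefinite programming.
\item[(b)] In polynomial time one can compute a number $\lb\le\opt(S)$ and sample a tree $T$ with $\E\loss(S,T)\le1.249\,\lb$. Hence a tree with
\[
\lb\le\opt(S)\le\loss(S,T)\le\tfrac54\,\lb
\]
can be found in expected polynomial time.
\end{enumerate}
The same guarantees hold for graphic matroid MLOP.
\end{theorem}
\begin{pf}
By \eqref{eq:blocks}, it suffices to treat one block. Blocks with $W=0$ are trivial, so we scale to $W=1$. Part (a) follows from \eqref{eq:area}, by derandomizing the random chain with conditional expectations.

For (b), a block with $n<10^6$ is solved by enumeration, and $\lb=\opt$. For a larger block, take $\hat A$ and $U$ from Proposition~\ref{prop:sdp}, and set
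\begin{equation}\label{eq:lb}
\hat\delta=\max\{0,\ 0.248-\hat A\},\qquad\lb=\frac n2+2(n-1)\hat\delta^2 .
\end{equation}
We have $\hat\delta\le\delta\le1/4$. So $\lb\le n$, and $\lb\le\opt$ by Proposition~\ref{prop:lower}. Moreover $\E A(U)\ge0.162-\hat\delta$. Apply Proposition~\ref{prop:upper} and the inequality $\hat\delta/3\le\frac52\hat\delta^2+\frac1{90}$:
\begin{align*}
\E\loss(S,T)&\le\frac n3\,(1.838+\hat\delta)\le n\Big(0.6238+\frac52\hat\delta^2\Big)\\
&=\frac54\lb-0.0012\,n+\frac52\hat\delta^2\le\frac54\lb-0.001\,n\le1.249\,\lb .
\end{align*}
Adding $c_0$ and summing over the blocks preserves this bound. By Markov's inequality, each sampled tree has loss at most $\frac54\lb$ with probability at least $1/1250$. The statement on MLOP follows from Proposition~\ref{prop:mlop}.
\end{pf}

The algorithm of part (b) runs as follows.
\begin{enumerate}
\item Split $S$ into uniformly dense blocks by contracting sets of maximum density. Solve the small blocks and the zero blocks exactly.
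\item For each other block, solve (SDP) and compute the bound \eqref{eq:lb}, multiplied by the weight of the block. Add $c_0$ and the bounds of all blocks to obtain $\lb$.
\item In each of these blocks, sample $U$ by Proposition~\ref{prop:sdp} and a chain by Proposition~\ref{prop:upper}.
\item Concatenate the trees of the blocks into $T$. If $\loss(S,T)>\frac54\lb$, return to step 3.
\item[Output] The tree $T$ and the bound $\lb$.
\end{enumerate}

\section{Chains and hardness of approximation}
\label{sec:chains}
The {\em latency} of an order $\sigma$ is
\[
\lat(S,\sigma)=\sum_{i<j}S_{ij}\max(\sigma_i,\sigma_j)=\sum_{t=0}^{n-1}\big(W-S(D_t)\big),
\]
where $D_t$ is the set of the first $t$ points. It exceeds the loss of the chain of $\sigma$ by $W$. Weighted MLVC is the problem of minimizing it, and we write $\lat^*$ for the minimum.

When the similarity of each point is spread over many others, chains are nearly optimal for the ranked loss. Put $\kappa(S)=\sum_i\max_jS_{ij}$.

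\begin{prop}\label{prop:chain}
From any tree $T$ one can compute in polynomial time an order $\sigma$ with $\lat(S,\sigma)\le\loss(S,T)+n\kappa(S)$. In particular,
\[
\lat^*(S)-n\kappa(S)\le\opt(S)\le\lat^*(S).
\]
\end{prop}
\begin{pf}
Represent each cluster by its smallest point. At merge $t$, exactly one point stops being a representative; give it position $t$. Give point 1 position $n$. For $t\le n-1$, the set $D_t$ consists of the non-representatives of level $t$. A pair that lies in a cluster of $P_t$, but not in $D_t$, joins a point to its representative. Hence $S(D_t)\ge S(P_t)-\kappa(S)$. Sum over $t$.
\end{pf}

Let $H$ be a graph on $N$ vertices, with loops allowed and edge weights $w$ of total 1. Write $w(Z)$ for the weight of the edges and loops inside $Z$. In the latency, a loop at $v$ costs its weight times $\sigma_v$.

A {\em blow-up} $S$ of $H$ has $n_v\ge M\ge2$ copies of each vertex $v$. The weight of an edge $uv$ is divided evenly among its $n_un_v$ pairs of copies. The weight of a loop at $v$ is divided evenly among the $\binom{n_v}2$ pairs of copies of $v$. Then
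\begin{equation}\label{eq:kappa}
\kappa(S)\le\sum_v\frac{2w_{vv}+\sum_{u\ne v}w_{uv}}{M-1}=\frac2{M-1}.
\end{equation}

\begin{theorem}[Guarantee for MLVC]\label{thm:mlvc}
Weighted MLVC has a randomized polynomial-time algorithm whose expected cost is at most $5/4$ times the optimum.
\end{theorem}
\begin{pf}
If a nonempty set $Z$ maximizes $w(Z)/|Z|$, then some optimal order begins with $Z$, and such a set can be found in polynomial time \citep{sidney,flv}. Remove $Z$, turn each edge leaving $Z$ into a loop at its other end, and repeat. As in \eqref{eq:blocks}, this reduces the problem to graphs $H$ of total weight 1 in which $w(Z)\le|Z|/N$ for all $Z$. For these, $\lat^*(H)\ge\sum_{t=0}^{N-1}(1-t/N)\ge N/2$. If $N<6000$, enumerate all orders.

Otherwise, form the blow-up $S$ with $n_v=M=2N+1$. Listing the copies of each vertex consecutively shows that $\opt(S)\le M\lat^*(H)$. By \eqref{eq:kappa}, $n\kappa(S)\le M$. Theorem~\ref{thm:main} and Proposition~\ref{prop:chain} therefore give an order $\sigma$ of the copies with
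\[
\E\lat(S,\sigma)\le1.249\,M\lat^*(H)+M .
\]
Choose one copy of each vertex, independently and uniformly. Let $\omega$ be the order that $\sigma$ induces on the chosen copies.

Fix $\sigma$, an edge or loop $uv$, and the chosen copies of its ends. Let $y$ be the larger of their positions in $\sigma$. The expected number of other chosen copies before position $y$ is at most $y/M$. So $\max(\omega_u,\omega_v)$ has conditional expectation at most $2+y/M$. The mean of $y$ is at most the mean of $\max(\sigma_i,\sigma_j)$ over the pairs that share the weight of $uv$, with equality if $u\neq v$. Hence
\[
\E\lat(H,\omega)\le2+\frac{\E\lat(S,\sigma)}M\le1.249\lat^*(H)+3\le\frac54\lat^*(H),
\]
where the last step uses $\lat^*(H)\ge3000$.
\end{pf}

For the hardness result, let $\mu(Z)$ be the probability that a random end of a $w$-random edge lies in $Z$. Note that $w(Z)\le\mu(Z)$. We use Theorem 3.5 of \citet{rst}, with the Gaussian expansion estimated as in their Corollary 3.6. It provides a constant $c>0$ with the following property. For every small enough $\varepsilon>0$ and every $q\in\mathbb N$, SSEH implies that it is NP-hard to distinguish between two cases.
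\begin{itemize}
\item {\em Yes:} the vertices split into sets $Z_1,\dots,Z_q$ with $\mu(Z_l)=1/q$ and $w(Z_l)\ge(1-2\varepsilon)/q$.
\item {\em No:} every $Z$ with $1/10<\mu(Z)<1/2$ has $w(Z)\le\mu(Z)-c\sqrt\varepsilon$.
\end{itemize}

\begin{theorem}[Hardness of approximation]\label{thm:hard}
Under SSEH, there is an $\eta>0$ such that it is NP-hard to approximate the ranked loss, or weighted MLVC, within a factor $1+\eta$.
\end{theorem}
\begin{pf}
Fix a small $\varepsilon$ and let $q=\lceil1/\varepsilon\rceil$. We may assume that $\mu(v)\le1/q$ for every vertex, since otherwise $H$ is not a Yes instance. Form the blow-up with $n_v=\lceil N^3\mu(v)\rceil+N$. As $N\to\infty$, we have $\sum_v|n_v/n-\mu(v)|=o(1)$ and $\kappa(S)=o(1)$. By Proposition~\ref{prop:chain}, $\opt(S)$ and $\lat^*(S)$ differ by $o(n)$, so it suffices to estimate the latter.

In the Yes case, list the copies of $Z_1$, then those of $Z_2$, and so on. The set $D_t$ contains at least $qt/n-1-o(1)$ complete parts. Hence $S(D_t)\ge t/n-3\varepsilon-o(1)$, and
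\[
\lat^*(S)\le n\big(\tfrac12+3\varepsilon+o(1)\big).
\]

In the No case, let $D$ be any set of $t$ copies, containing a fraction $p_v$ of the copies of $v$. Let $Z$ contain each $v$ independently with probability $p_v$. Then $S(D)\le\E w(Z)$: an edge contributes equally to both sides, and a loop contributes at most $p_v^2w_{vv}$ to the left and $p_vw_{vv}$ to the right. Also $\E\mu(Z)=t/n+o(1)$ and $\var\mu(Z)\le\frac14\sum_v\mu(v)^2\le\varepsilon/4$. It follows that $S(D)\le t/n+o(1)$ for every $t$.

If $1/5\le t/n\le2/5$, Chebyshev's inequality puts $\mu(Z)$ in $(1/10,1/2)$ with probability at least $1/2$. For these $t$ we get $S(D)\le t/n-c\sqrt\varepsilon/2+o(1)$. Summing over $t$ gives
\[
\lat^*(S)\ge n\big(\tfrac12+\tfrac{c}{10}\sqrt\varepsilon-o(1)\big).
\]
For small $\varepsilon$ we have $c\sqrt\varepsilon/10>3\varepsilon$, so the two cases differ by a constant factor.
\end{pf}

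\section{Conclusion}
Counting the levels of a hierarchy by merges, rather than by cluster sizes, gives a loss that can be minimized within a certified factor of $5/4$. This lowers the known ratio from 2 for graphic matroid MLOP, and from $4/3$ for MLVC. The $4/3$ algorithm needs only densest sets and random orders. The $5/4$ algorithm is a theoretical result, since its polynomial running time has a very large degree.

Under SSEH, the best ratio lies between $1+\eta$ and $5/4$, and we have not determined it. Our certificate concerns the value of the loss. An optimality interval for ranked trees in the Matrix Hamming distance of \citet{meila} would need a further argument, because their matrices $[x^t_{ij}]$ do not all have the same norm.

\end{document}
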